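\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Polylogarithmic bounds for active subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
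\maketitle

\begin{abstract}
We study the error of the active subspace method for inputs whose conditional Poincaré constants are unbounded.
For $n$ independent exponential inputs and a $k$-dimensional active subspace, Teixeira Parente, Wallin, and Wohlmuth bounded the mean squared error by a power, smaller than one, of the inactive trace $\tau$, with a constant of order at least $(n-k)n^2$.
We prove the bound $\log^8(k+1)\,\tau\log^2(eL/\tau)$ up to a universal factor, where $L$ bounds the squared gradient.
It does not depend on $n$, and it extends to unbounded gradients and to linear images of exponential vectors, such as independent Laplace inputs.
Examples show that the order in $\tau$ is optimal and that the exponent $8$ cannot be lowered below $2$.
The optimal order in $\tau$ is also obtained for every log-concave distribution, with a constant that is quadratic in $k$ and again independent of $n$.
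\end{abstract}

\section{Introduction}
Approximating a function of many variables is in general feasible only if few directions of its input space matter.
The \emph{active subspace method} (ASM)~\cite{CDW} looks for such directions among the leading eigenvectors of the second moment matrix of the gradient.
It keeps $k$ of the $n$ directions and averages the function over the others.
The sum $\tau$ of the discarded eigenvalues, the \emph{inactive trace}, serves as an error indicator.
Since the method is meant for large $n$, one would like to justify this indicator by bounds that do not deteriorate with $n$.

Such bounds are available for normal and uniformly log-concave distributions and for their bounded perturbations, both for ASM and for related techniques; see, e.g.,~\cite{CT,LMZ,ZCPM,ZCLSM}.
They rest on a Poincaré inequality that holds with a single constant for all conditional distributions of the inactive variable.
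Teixeira Parente, Wallin, and Wohlmuth~\cite{TWW} showed that no such constant exists for independent exponential inputs.
For these inputs and $|\nabla f|^2\le L$, their main theorem bounds the mean squared error by a multiple of $L^{\varepsilon/(1+\varepsilon)}\tau^{1/(1+\varepsilon)}$ for every $\varepsilon>0$.
The multiple is at least $(n-k)n^2$.
Choosing $\varepsilon$ in dependence on $\tau$ turns their bound into one of order
\[
(n-k)(n+\ell)^2\,\tau,\qquad \ell=\log(eL/\tau).
\]

Since then, the Kannan--Lovász--Simonovits (KLS) conjecture has been proved; see Bizeul, Klartag, and Lehec~\cite{BKL}, who build on a criterion of Song and Zhang, and also~\cite{BaKa}.
The Poincaré constant of a conditional distribution is therefore comparable to the largest eigenvalue of the conditional covariance matrix.
This does not yet remove the dimension.
The law of total variance controls the conditional variance in each fixed direction, but the worst direction changes with the value of the active variable.
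The closest results on this question that we know concern special sections.
Barthe and Milman~\cite{BM} treat Laplace variables conditioned on their sum.
Barthe and Klartag~\cite{BK} bound the Poincaré constant of even log-concave perturbations of the product Laplace distribution by a multiple of $\log n$, which covers sections through its center of symmetry.

Our main result, Theorem~\ref{thm:main}, bounds the mean squared error for independent exponential inputs by a universal multiple of
\begin{equation}\label{eq:intro}
\min\bigl\{\log^8(k+1)\,\ell^2,\ (k+\ell)^2\bigr\}\,\tau .
\end{equation}
Behind the first term is the following fact: after conditioning on any $k$ linear functionals, the expected operator norm of the covariance matrix is polylogarithmic in $k$.
The second term is much easier and holds for all log-concave distributions.
In the other direction, Theorem~\ref{thm:lower} gives, for $n\ge2k$, functions whose error is at least of order $\min\{L,(\log k+\ell)^2\tau\}$.
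Thus~\eqref{eq:intro} is sharp up to a universal factor once $\ell\ge k$, and a power of $\log k$ is unavoidable.
We do not determine the best power, which lies between $2$ and $8$.

Section~\ref{sec:as} fixes the notation for ASM, and Section~\ref{sec:lc} lists the known facts that we use.
The upper and lower bounds are proved in Section~\ref{sec:main}.
Section~\ref{sec:future} describes open questions, and Section~\ref{sec:summary} concludes.

\section{Active subspaces}\label{sec:as}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\op{\cdot}$ for the operator norm, and $\norm{U}_p=(\E|U|^p)^{1/p}$.
The notation $a\lesssim b$ means that $a$ is at most a universal constant times $b$.
The letter $c$ denotes positive universal constants.

Let $X$ be a random vector in $\R^n$ with log-concave density $\rho_X$ and covariance matrix $\Sigma$.
Let $f$ be continuously differentiable on the interior of the support, with square-integrable gradient.
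Diagonalize
\[
C=\E[\nabla f(X)\nabla f(X)^\top]=W\diag(\lambda_1,\dots,\lambda_n)W^\top,\qquad \lambda_1\ge\dots\ge\lambda_n,
\]
and split the orthogonal matrix $W=(W_1\ W_2)$ after column $k$, where $1\le k<n$.
The active variable is $Y=W_1^\top X$, and its density is denoted by $\rho_Y$.
The ASM approximation of $f$ is $f_g(x)=g(W_1^\top x)$ with $g(y)=\E[f(X)\mid Y=y]$.
The inactive trace is
\[
\tau=\lambda_{k+1}+\dots+\lambda_n=\E|W_2^\top\nabla f(X)|^2 .
\]
If $C_y$ is the Poincaré constant of the distribution of $X$ given $Y=y$, then, as in~\cite{TWW},
\begin{equation}\label{eq:start}
\E[(f(X)-f_g(X))^2]\le\E[C_Y\Gamma],\qquad \Gamma=\E\bigl[|W_2^\top\nabla f(X)|^2\mid Y\bigr],\qquad \E\Gamma=\tau .
\end{equation}

We assume that
\begin{equation}\label{eq:L}
\bigl\lVert\,|\nabla f(X)|^2\bigr\rVert_r\le L\ \text{ for some } r\in(1,\infty],\qquad\text{and put}\qquad \ell=\frac{r}{r-1}\log\frac{eL}{\tau}.
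\end{equation}
The setting of~\cite{TWW} is $r=\infty$, where $r/(r-1)$ is read as $1$.
The error vanishes if $\tau=0$, so we suppose that $0<\tau\le L$.
Our central object is the conditional covariance matrix
\[
A(y)=\Cov(X\mid Y=y),
\]
which we set to zero where $\rho_Y(y)=0$.

\begin{remark}
The upper bounds below never use that the columns of $W$ are eigenvectors.
They hold for every orthogonal $W$, for instance an estimated one, with $\tau=\tr(W_2^\top CW_2)$.
\end{remark}

\section{Log-concave distributions}\label{sec:lc}
We use the following results; see~\cite{BGVV} for background.

\paragraph{The Prékopa--Leindler inequality.}
Let $0<\theta<1$. If nonnegative measurable functions satisfy $u(\theta x+(1-\theta)x')\ge u_0(x)^\theta u_1(x')^{1-\theta}$ for all $x,x'$, then $\int u\ge(\int u_0)^\theta(\int u_1)^{1-\theta}$.
In particular, marginals of log-concave functions are log-concave.

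\paragraph{The KLS theorem \cite[Theorem~1.1]{BKL}.}
For every log-concave probability measure $\nu$ and every locally Lipschitz $u$,
\begin{equation}\label{eq:kls}
\Var_\nu(u)\lesssim\op{\Cov(\nu)}\,\E_\nu|\nabla u|^2 .
\end{equation}
Hence $C_y\lesssim\op{A(y)}$.
If $\Cov(\nu)\preceq I$, then~\eqref{eq:kls} also implies $\nu(u>\E_\nu u+t)\lesssim e^{-ct}$ for $1$-Lipschitz $u$ and $t\ge0$.

\paragraph{One dimension.}
A real log-concave variable $U$ satisfies $\norm{U}_{10}\lesssim\norm{U}_2$.
If it is nonnegative with mean $m$, then
\begin{equation}\label{eq:1d}
\Var(U)\le m^2,\qquad \E e^{U/(2m)}\le2,\qquad \Prob(U\le t)\le t/m .
\end{equation}
These follow from the bounds $\E U^j\le j!\,m^j$ and $\Prob(U>t)\ge e^{-t/m}$, $0\le t<m$, for distributions with increasing failure rate~\cite[Chapter~4]{BP}.

\paragraph{Bochner's inequality.}
Let $\nu$ have density $e^{-V}$ with $V$ finite, smooth, and convex, and let $\mathcal L=\Delta-\nabla V\cdot\nabla$.
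For $u\in C_c^\infty$ and smooth $Q$,
\begin{equation}\label{eq:bochner}
\E_\nu[Q\,\mathcal Lu]=-\E_\nu[\nabla Q\cdot\nabla u],\qquad \E_\nu[\nabla u^\top V''\,\nabla u]\le\E_\nu(\mathcal Lu)^2 .
\end{equation}
The functions $\mathcal Lu$ are dense among the centered functions in $L^2(\nu)$~\cite{CFM}.

\section{Main results}\label{sec:main}
We first treat general log-concave densities and reduce the problem to an estimate of $\E\op{A(Y)}$.
We then prove this estimate for exponential variables.
The section ends with the lower bound.

\subsection{General log-concave densities}
The first lemma is a reverse Hölder inequality.
The comparison of variances by monotone transport in its proof is related to the one of Eldan and Klartag~\cite{EK}.

\begin{lemma}\label{lem:rh}
For all $p\ge1$, it holds that $(\E\op{A(Y)}^p)^{1/p}\le p^2\,\E\op{A(Y)}$.
\end{lemma}
\begin{proof}
Let $p>1$ and $\theta=1/p$.
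Take $y_0,y_1$ with $\rho_Y(y_0),\rho_Y(y_1)>0$ and put $y=\theta y_0+(1-\theta)y_1$.
Let $v$ be a leading unit eigenvector of $A(y_0)$, and let $\pi_{y'}$ be the density of $v\cdot X$ given $Y=y'$.
The function $(y',u)\mapsto\rho_Y(y')\pi_{y'}(u)$ is log-concave.

Let $u_0,u_1:(0,1)\to\R$ be the quantile functions of $\pi_{y_0},\pi_{y_1}$, so that $\pi_{y_j}(u_j)u_j'=1$.
Put $u=\theta u_0+(1-\theta)u_1$.
Log-concavity and $u'\ge(u_0')^\theta(u_1')^{1-\theta}$ give
\[
\rho_Y(y)\,\pi_y(u)\,u'\ge\rho_Y(y_0)^\theta\rho_Y(y_1)^{1-\theta}.
\]
Multiply by $(u-a)^2$, where $a$ is the mean of $\pi_y$, and integrate over $(0,1)$.
The increasing functions $u_0$ and $u_1$ are nonnegatively correlated, so $\int_0^1(u-a)^2\ge\theta^2\Var(u_0)=\theta^2\op{A(y_0)}$.
Therefore
\[
\rho_Y(y)\op{A(y)}\ge\theta^2\bigl(\rho_Y(y_0)\op{A(y_0)}^p\bigr)^\theta\rho_Y(y_1)^{1-\theta}.
\]
The Prékopa--Leindler inequality gives the claim.
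\end{proof}

The next lemma bounds both the size and the number of the large eigenvalues in terms of $k$.
Define
\[
S(y)=\E[(X-\E X)(X-\E X)^\top\mid Y=y]\succeq A(y),\qquad D(y)=\tr\,(S(y)-32I)_+ .
\]

\begin{lemma}\label{lem:crude}
If $\Sigma\preceq I$, then $\norm{D(Y)}_p\lesssim(k+p)^2$ for all $p\ge1$.
\end{lemma}
\begin{proof}
Assume $\E X=0$.
Let $\rho^*=\sup\rho_Y$ and $\iota(y)=\log(\rho^*/\rho_Y(y))$.
Integrating $\sqrt{\rho_Y(y)\rho_Y(y')}\le\rho_Y(\frac{y+y'}2)$ over $y$ and taking the supremum over $y'$ yields $\E e^{\iota(Y)/2}\le2^k$.
It thus suffices to show that $D(y)\lesssim(k+\iota(y))^2$.

Let $\Pi$ be an orthogonal projection of rank $j\ge1$, let $t\ge0$, and consider the sets
\[
K_0=\{|\Pi x|>4\sqrt j+2t\},\qquad K_1=\{|\Pi x|\le2\sqrt j\},\qquad K_2=\{|\Pi x|>\sqrt j+t\}.
\]
Then $(K_0+K_1)/2\subseteq K_2$, $\Prob(X\in K_1)\ge3/4$, and $\Prob(X\in K_2)\lesssim e^{-ct}$.
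Put $u_i(y)=\rho_Y(y)\Prob(X\in K_i\mid Y=y)$.
The Prékopa--Leindler inequality in the inactive variable gives
\[
u_0(y)u_1(y')\le u_2\bigl(\tfrac{y+y'}2\bigr)^2\le\rho^*\,u_2\bigl(\tfrac{y+y'}2\bigr).
\]
Integration over $y'$ shows that $\Prob(X\in K_0\mid Y=y)\lesssim2^ke^{\iota(y)-ct}$.
Consequently,
\[
\tr(\Pi S(y))-32j=\E[|\Pi X|^2\mid Y=y]-32j\lesssim(k+\iota(y))^2 .
\]
For each $y$ this holds for all $\Pi$.
Choose the projection onto the eigenvectors of $S(y)$ with eigenvalue above $32$.
\end{proof}

\begin{theorem}\label{thm:general}
For every log-concave $X$ and every $f$ satisfying~\eqref{eq:L},
\[
\E[(f(X)-f_g(X))^2]\lesssim\min\bigl\{\ell^2\,\E\op{A(Y)},\ (k+\ell)^2\op{\Sigma}\bigr\}\,\tau .
\]
\end{theorem}
\begin{proof}
Primes denote conjugate exponents.
We have $\norm{\Gamma}_1=\tau$, $\norm{\Gamma}_r\le L$, and $\ell\ge r'$.
Interpolation gives $\norm{\Gamma}_{\ell'}\le\tau(L/\tau)^{r'/\ell}\le e\tau$.
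By~\eqref{eq:start}, \eqref{eq:kls}, and Hölder's inequality, the error is at most a universal multiple of $\tau(\E\op{A(Y)}^\ell)^{1/\ell}$.
Now apply Lemma~\ref{lem:rh}, or rescale $X$ and apply Lemma~\ref{lem:crude} with $\op{A(y)}\le32+D(y)$.
\end{proof}

\subsection{Independent exponential variables}
Until Theorem~\ref{thm:main}, the coordinates of $X$ are independent and exponentially distributed with unit rate, and $W$ is an arbitrary orthogonal matrix.

\begin{proposition}\label{prop:key}
It holds that $M:=\E\op{A(Y)}\lesssim\log^8(k+1)$.
\end{proposition}

The proof compares $X$ with a copy $X'$ in which a fraction $\delta$ of the coordinates has jumped.
Knowing the jumps gives an unbiased estimate of $X$.
As a result, a direction chosen on the basis of $W_1^\top X'$ has a conditional variance given $Y$ of at most about $1/\delta$ on average.
On the other hand, we show that the leading directions of $A(Y)$ hardly change from $X$ to $X'$ when $1/\delta$ is a power of $\log k$.
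This stability is the main work.
It holds because these directions can already be read off from a slightly blurred observation of $X$.

The removal of the blur is analyzed with a trace potential, in the spirit of Eldan's stochastic localization~\cite{El} and of Guan's use of it~\cite{Gu}.
Here the martingales are driven by score functions instead of linear functions, so that their speed is controlled by Prékopa's theorem, whatever the size of the covariance matrix.

\subsubsection{Conditional means and a test matrix}
Put $\bar x_i(y)=\E[X_i\mid Y=y]$ and $v_i=\Var(\bar x_i(Y))$.
Suppose that a $\sigma$-field $\F$ is contained in the one generated by $Y$ and by noise independent of $X$.
Then $\E[X_i\mid\F]=\E[\bar x_i(Y)\mid\F]$, so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Prob\bigl(|\E[X_i\mid\F]-1|\ge1/2\bigr)\le4v_i .
\end{equation}
By the next lemma, union bounds over all $n$ coordinates will only cost a factor $k^2$.

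\begin{lemma}\label{lem:means}
We have $\sum_iv_i\lesssim k^2$ and, for $0<u\le1/4$,
\[
\Prob(\bar x_i(Y)\le u)\le32\,u\,v_i,\qquad \E\bigl[e^{\bar x_i(Y)/4}\ind_{\{\bar x_i(Y)>2\}}\bigr]\le8v_i .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\sum_i(\bar x_i(y)-1)^2\le\op{S(y)}$ and Lemma~\ref{lem:crude}.
For the others, observe the process $tY+\tilde\beta_t$, $t\ge0$, where $\tilde\beta$ is an independent Brownian motion in $\R^k$.
The conditional distribution of $X$ remains log-concave.
The conditional mean of $X_i$ is a continuous martingale that starts at $1$ and converges to $\bar x_i(Y)$.
Let $\Omega_-$ and $\Omega_+$ be the events that it hits $1/2$ and $2$, respectively.
Each has probability at most $4v_i$ by~\eqref{eq:cheb}.
We apply Markov's and Jensen's inequalities given $Y$, and then~\eqref{eq:1d} at the hitting times:
\begin{align*}
\Prob(\bar x_i(Y)\le u)&\le2\,\Prob(\Omega_-,\,X_i\le2u)\le8u\,\Prob(\Omega_-),\\
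\E\bigl[e^{\bar x_i(Y)/4}\ind_{\{\bar x_i(Y)>2\}}\bigr]&\le\E[e^{X_i/4}\ind_{\Omega_+}]\le2\,\Prob(\Omega_+).\qedhere
\end{align*}
\end{proof}

We may assume $M\ge200$.
Fix the parameters
\[
N=\max\{k,N_0\},\quad q=\lceil2\log N\rceil,\quad J=\lceil25\log_2N\rceil,\quad K=200\log N,\quad \eta=c_0q^{-5/2}.
\]
Here $c_0\in(0,1)$ is a small universal constant, and $N_0$ is a large one chosen after $c_0$.
Implicit constants do not depend on them until the last line of the proof of Proposition~\ref{prop:key}.

Let $\psi(u)=u_+^q$ for $u\le1$ and $\psi(u)=1+q(u-1)+\binom q2(u-1)^2$ for $u\ge1$.
Define
\[
\phi(\mu)=\psi(2\mu/M-1),\qquad \Phi=\phi^2,\qquad B=\phi(A(Y)).
\]
The function $\phi$ is convex and $C^2$, vanishes on $[0,M/2]$, and satisfies $\phi(M)=1$.
Moreover, $\Phi''$ is nondecreasing.
We have $\psi(u)\le q^2u_+^2$, and for $u\ge1/2$ also $(1+u)\psi'\le3q\psi$ and $(1+u)^2\psi''\le9q^2\psi$.
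Using monotonicity and $\psi(1/2)^2\le N^{-2}$ for smaller $u$, we obtain for all $\mu\ge0$
\begin{equation}\label{eq:phi}
\phi(\mu)\le q^2(\mu-66)_+^2,\qquad \mu\Phi'(\mu)+\mu^2\Phi''(\mu)\lesssim q^2\bigl(\Phi(\mu)+N^{-2}(\mu-66)_+\bigr).
\end{equation}
Jensen's inequality and Lemma~\ref{lem:crude} give
\begin{equation}\label{eq:B}
\norm{B}_2^2\ge\E\,\Phi(\op{A(Y)})\ge\Phi(M)=1,\qquad \norm{B}_4\lesssim q^2N^4 .
\end{equation}

\subsubsection{Blurred observations}
Let $\beta_1,\dots,\beta_n$ be standard Brownian motions, independent of each other and of $X$.
For $s\in(0,1]^n$, put $X_i^s=X_i+\beta_i(s_i)$ and
\[
\F_s=\sigma\bigl(W_1^\top X^s;\ \beta_i(u)-\beta_i(s_i),\ u\ge s_i,\ 1\le i\le n\bigr).
\]
These $\sigma$-fields grow when coordinates of $s$ decrease.
Define
\[
m_i(s)=\E[X_i\mid\F_s],\qquad A_s=\Cov(X^s\mid\F_s).
\]
The increments generating $\F_s$ are independent of $(X,X^s)$.
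Hence the conditional distribution of $(X,X^s)$ depends only on $W_1^\top X^s$, and it is log-concave.

Let $e^{-V_i}$ be the density of $X_i^s$; we suppress the dependence on $s_i$.
The function $V_i$ is smooth and convex.
With $d_i=s_iV_i''$, differentiation of the Gaussian convolution gives
\begin{equation}\label{eq:tweedie}
\chi_i(x):=\E[X_i\mid X_i^s=x]=x-s_iV_i'(x),\qquad \Var(X_i\mid X_i^s=x)=s_i(1-d_i(x)).
\end{equation}
In particular, $0\le d_i\le1$.
Let $F=\ker W_1^\top$.
For $b\in\R^n$, let $\nu_{s,b}$ be the probability measure on $F$ with density proportional to $\exp(-\sum_iV_i(b_i+z_i))$.
It is the distribution of $X^s-b$ given $W_1^\top X^s=W_1^\top b$.
Under $\nu=\nu_{s,b}$, the functions $V_i'$, $d_i$, $\chi_i$ are evaluated at $b_i+z_i$, and we put
\[
\zeta_i=\sqrt{s_i}\,(V_i'-\E_\nu V_i'),\qquad w=\Cov(\nu)^{-1/2}(z-\E_\nu z),\qquad H_i=\E_\nu[ww^\top\zeta_i],
\]
where the inverse is taken on $F$.

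\begin{lemma}\label{lem:score}
Let $\gamma=\max_i\E_\nu d_i$. Then
\begin{enumerate}
\item[(i)] $\E_\nu d_i\le4\sqrt{s_i}/\E_\nu\chi_i$;
\item[(ii)] $\E_\nu[\zeta\zeta^\top]\preceq\gamma I$, and hence $\sum_i(\E_\nu[u\zeta_i])^2\le\gamma\Var_\nu(u)$ for all $u\in L^2(\nu)$;
\item[(iii)] $\op{\sum_iH_i^2}\lesssim\gamma^{4/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given $X_i^s=x$, the variable $X_i/\sqrt{s_i}$ is normal with mean $a=(x-s_i)/\sqrt{s_i}$ and variance $1$, conditioned to be positive.
We claim that
\[
d_i(x)\le4\,\Prob(X_i\le\sqrt{s_i}\mid X_i^s=x).
\]
For $a\le0$, the probability exceeds $1/2$.
For $a>0$, let $\varrho\le1$ be the density of the truncated normal distribution at $0$.
Then $d_i(x)=\varrho(a+\varrho)$, whereas the probability equals $\varrho\int_0^1e^{at-t^2/2}\dd t\ge\varrho e^{-1/2}(1+a/2)$.
This proves the claim.
Now average over $\nu$, and apply~\eqref{eq:1d} to the distribution of $X_i$ given $W_1^\top X^s=W_1^\top b$, whose mean is $\E_\nu\chi_i$.

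(ii) By Prékopa's theorem, $b\mapsto\log\int_F\exp(-\sum_iV_i(b_i+z_i))\dd z$ is concave.
Its Hessian has the entries $\Cov_\nu(V_i',V_l')-\delta_{il}\E_\nu V_i''$.
This gives the first statement, and the second is its dual form.

(iii) We work in the isotropic coordinate $w$ and write $z_i=\E_\nu z_i+a_i\cdot w$.
The potential then has the Hessian $\sum_iV_i''a_ia_i^\top$.
For vectors $c_i\in F$, let $Q=\sum_i(c_i\cdot w)\zeta_i$, so that
\[
\nabla Q=\sum_i\zeta_ic_i+\sum_i(c_i\cdot w)\sqrt{s_i}\,V_i''\,a_i .
\]
Let $u\in C_c^\infty(F)$.
By~\eqref{eq:kls}, $\norm{\nabla u}_2^2=-\E_\nu[u\mathcal Lu]\lesssim\norm{\nabla u}_2\norm{\mathcal Lu}_2$.
We use this for the first sum in $\nabla Q$ and the inequality in~\eqref{eq:bochner} for the second.
The Cauchy--Schwarz inequality then gives
\[
(\E_\nu[Q\,\mathcal Lu])^2\lesssim\Bigl(\E_\nu\Bigl|\sum_i\zeta_ic_i\Bigr|^2+\sum_i\E_\nu[(c_i\cdot w)^2d_i]\Bigr)\norm{\mathcal Lu}_2^2 .
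\]
The first term in the parentheses is at most $\gamma\sum_i|c_i|^2$ by (ii).
Since $0\le d_i\le1$, we also have
\[
\E_\nu[(c_i\cdot w)^2d_i]\le\norm{c_i\cdot w}_{10}^2\,(\E_\nu d_i)^{4/5}\lesssim\gamma^{4/5}|c_i|^2 .
\]
By density, $\Var_\nu(Q)\lesssim\gamma^{4/5}\sum_i|c_i|^2$.
Finally, take a unit vector $\theta\in F$ and $c_i=H_i\theta$.
Then $\sum_i|c_i|^2=\E_\nu[(\theta\cdot w)Q]\le\Var_\nu(Q)^{1/2}$, so $\sum_i|H_i\theta|^2\lesssim\gamma^{4/5}$.
\end{proof}

By~\eqref{eq:tweedie}, $X_i^s=\chi_i(X_i^s)+s_iV_i'(X_i^s)$.
Part (ii) therefore gives $A_s\preceq2\Cov(X\mid\F_s)+2I\preceq2\E[S(Y)\mid\F_s]+2I$.
As $\tr(\cdot)_+$ is monotone and convex, it follows that
\begin{equation}\label{eq:As}
\tr\,(A_s-66I)_+\le2\,\E[D(Y)\mid\F_s].
\end{equation}

Part (i) shows that $\gamma$ is small when each $\sqrt{s_i}$ is small relative to $m_i(s)$.
We achieve this by choosing $s$ adaptively.
Give each coordinate a level $j_i\in\{1,\dots,J\}$ and set $s_i=\eta^24^{-j_i}$.
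Start with all levels equal to $1$ and repeat the following step as long as possible:
\begin{quote}
Take the smallest $i$ with $j_i<J$ and $m_i(s)<2^{-j_i}$, and increase $j_i$ by one.
\end{quote}
Denote the final values by $\hat\jmath_i$ and $\hat s$.
The event that the procedure passes through a given $s$, or stops there, belongs to $\F_s$.
Thus the formulas for conditional distributions given $\F_s$ remain valid at every step and at $\hat s$.

Let $E_{ij}$ be the event that coordinate $i$ is raised from level $j$ to level $j+1$.
At that step, $m_i(s)<2^{-j}$.
Hence $\Prob(E_{ij})\le4v_i$ by~\eqref{eq:cheb}, and $\Prob(E_{ij})\le2\Prob(\bar x_i(Y)\le2^{1-j})$ by Markov's inequality.
Lemma~\ref{lem:means} and~\eqref{eq:1d} yield
\begin{equation}\label{eq:Eij}
\Prob(E_{ij})\lesssim2^{-j}v_i,\qquad \Prob(E_{ij},\,X_i>K2^{-j})\le2e^{-K/2}\Prob(E_{ij}).
\end{equation}
Define
\[
\Omega_0=\bigl\{\hat\jmath_i<J\text{ for all }i\bigr\}\cap\bigl\{|\phi(A_{\hat s})|\le N^5\bigr\},\qquad \hat B=\ind_{\Omega_0}\,\phi(A_{\hat s}).
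\]
By~\eqref{eq:phi}, \eqref{eq:As}, and Lemma~\ref{lem:crude}, and then by~\eqref{eq:Eij} with $j=J-1$ and Markov's inequality,
\begin{equation}\label{eq:bad}
\norm{\phi(A_{\hat s})}_{30}\lesssim q^2N^4,\qquad \Prob(\Omega_0^c)\lesssim N^{-23}+(q^2/N)^{30}.
\end{equation}

\begin{lemma}\label{lem:unblur}
For suitable $c_0$ and $N_0$, it holds that $\norm{B-\hat B}_2\le\norm{B}_2/32$.
\end{lemma}
\begin{proof}
\emph{Step 1: removing the blur.}
We work on $\Omega_0\cap\{\hat s=s\}\in\F_s$ for each of the finitely many values $s$; expectations over $\Omega_0$ are sums over these events.
For $t\ge0$, write $\G_t$, $m_i(t)$, and $A_t$ for the objects belonging to $e^{-t}s$.
Let $U$ be the orthogonal projection of $X^s$ onto $F$, and let $b(t)=X^{e^{-t}s}-U$.
The process $b$ is adapted to $(\G_t)$.
Its increments are those of time-reversed Brownian motions, so it is a continuous semimartingale with $\mathrm d[b_i,b_l]=\delta_{il}e^{-t}s_i\dd t$.

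Given $\G_t$, the vector $U$ has the distribution $\nu_t=\nu_{e^{-t}s,\,b(t)}$ and the covariance matrix $A_t$.
Since $\G_t$ increases to $\sigma(Y,\beta)$, martingale convergence gives $A_t\to A_\infty:=A(Y)$.
Below, $\gamma_t$, $\zeta_i$, $\chi_i$, and $H_i$ refer to $\nu_t$.

For a polynomial $u$, the martingale $\E_{\nu_t}u$ is a smooth function of $(t,b(t))$ whose derivative in $b_i$ is $-\Cov_{\nu_t}(u,V_i')$.
By Itô's formula, $\mathrm d\,\E_{\nu_t}u=\sum_i\E_{\nu_t}[u\zeta_i]\dd\omega_i$, where the standard Brownian motion $\omega$ is the normalized martingale part of $-b$.
We apply this to the first two moments, and argue in the same way for the martingale $m_i(t)=\E_{\nu_t}\chi_i$.
The result is
\begin{align}
\mathrm dA_t&=\sum_iA_t^{1/2}H_iA_t^{1/2}\dd\omega_i-Q_t\dd t,\qquad Q_t=\sum_i\E_{\nu_t}[z\zeta_i]\,\E_{\nu_t}[z\zeta_i]^\top,\label{eq:dA}\\
\mathrm dm_i&=\sum_l\E_{\nu_t}[\chi_i\zeta_l]\dd\omega_l-\sqrt{e^{-t}s_i}\;\E_{\nu_t}[1-d_i]\dd\omega_i .\nonumber
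\end{align}
By~\eqref{eq:1d}, $\Var_{\nu_t}(\chi_i)\le\Var(X_i\mid\G_t)\le m_i(t)^2$.
Lemma~\ref{lem:score}(ii) thus gives
\begin{equation}\label{eq:qv}
0\preceq Q_t\preceq\gamma_tA_t,\qquad \mathrm d[m_i]\le\bigl(2\gamma_tm_i^2+2e^{-t}s_i\bigr)\dd t .
\end{equation}

\emph{Step 2: the means stay large.}
On $\Omega_0$, we have $m_i(0)\ge2^{-\hat\jmath_i}=\sqrt{s_i}/\eta$ for all $i$.
Let $\sigma\in(0,\infty]$ be the first time at which $m_i(t)=2^{-\hat\jmath_i-1}$ for some $i$.
For $t<\sigma$, Lemma~\ref{lem:score}(i) yields
\begin{equation}\label{eq:gamma}
\gamma_t\le8\eta e^{-t/2}.
\end{equation}
By~\eqref{eq:qv}, the local martingale $\int\mathrm dm_i/m_i$ then has quadratic variation $\lesssim\eta$ on $[0,\sigma)$.

To trigger $\sigma$, the process $m_i$ must first reach $2^{-\hat\jmath_i}\le1/2$.
This has probability at most $4v_i$ by~\eqref{eq:cheb}.
After that, $\log m_i$ must fall by $\log2$.
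By Itô's formula and the exponential martingale inequality, this has conditional probability at most $e^{-c/\eta}$.
Hence $\Prob(\Omega_0,\sigma<\infty)\lesssim N^2e^{-c/\eta}$.
Together with~\eqref{eq:bad}, this shows for large $N_0$ that
\begin{equation}\label{eq:bad2}
\Prob(\Omega_0,\,\sigma=\infty)\ge1-N^{-20}.
\end{equation}

\emph{Step 3: the potential hardly grows.}
Let $\mu_a$ be the eigenvalues of $A_t$ on $F$, and express $H_i$ in a corresponding orthonormal eigenbasis.
By~\eqref{eq:dA}, the drift of $\tr\Phi(A_t)$ is
\[
-\tr(\Phi'(A_t)Q_t)+\frac12\sum_{a,a'}\mu_a\mu_{a'}\frac{\Phi'(\mu_a)-\Phi'(\mu_{a'})}{\mu_a-\mu_{a'}}\sum_i(H_i)_{aa'}^2 ,
\]
where the quotient is $\Phi''(\mu_a)$ if $\mu_a=\mu_{a'}$.
The first term is nonpositive.
Since $\Phi''$ is nondecreasing, the weight of the pair $(a,a')$ is at most $\mu_a^2\Phi''(\mu_a)+\mu_{a'}^2\Phi''(\mu_{a'})$.
So the drift is at most $\op{\sum_iH_i^2}\sum_a\mu_a^2\Phi''(\mu_a)$.
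For $t<\sigma$, Lemma~\ref{lem:score}(iii), \eqref{eq:gamma}, and~\eqref{eq:phi} bound this by a universal multiple of
\[
q^2\eta^{4/5}e^{-2t/5}\bigl(\tr\Phi(A_t)+N^{-2}\tr\,(A_t-66I)_+\bigr).
\]
Here $q^2\eta^{4/5}=c_0^{4/5}$, and the second summand in the parentheses has expectation $\lesssim1$ by~\eqref{eq:As}.
Gronwall's lemma, with localization and Fatou's lemma, gives
\begin{equation}\label{eq:growth}
\E\bigl[\ind_{\Omega_0}(\tr\Phi(A_\sigma)-\tr\Phi(A_0))\bigr]\lesssim c_0^{4/5}\bigl(\norm{\hat B}_2^2+1\bigr).
\end{equation}

\emph{Step 4: from the potential to the matrix.}
The matrix $A_0-\E[A_\sigma\mid\G_0]$ is the conditional covariance matrix of $\E[U\mid\G_\sigma]$, so it equals $\E[\int_0^\sigma Q_t\dd t\mid\G_0]$.
By~\eqref{eq:qv}, \eqref{eq:gamma}, and $\E[A_t\mid\G_0]\preceq A_0$, it is at most $16\eta A_0$.
With~\eqref{eq:phi} and~\eqref{eq:As}, we get
\begin{equation}\label{eq:linear}
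\E\bigl[\ind_{\Omega_0}\tr(\Phi'(A_0)(A_0-A_\sigma))\bigr]\lesssim\eta q^2\bigl(\norm{\hat B}_2^2+1\bigr).
\end{equation}
Because $\phi$ is nonnegative and convex,
\[
(\phi(\tilde\mu)-\phi(\mu))^2\le\Phi(\tilde\mu)-\Phi(\mu)-\Phi'(\mu)(\tilde\mu-\mu).
\]
Apply this to each eigenvalue $\tilde\mu$ of $A_\sigma$ and each eigenvalue $\mu$ of $A_0$, multiply by the squared inner product of the eigenvectors, and sum.
This gives
\[
|\phi(A_\sigma)-\phi(A_0)|^2\le\tr\Phi(A_\sigma)-\tr\Phi(A_0)+\tr(\Phi'(A_0)(A_0-A_\sigma)).
\]
On the event in~\eqref{eq:bad2}, the left-hand side equals $|B-\hat B|^2$.
By the Cauchy--Schwarz inequality, \eqref{eq:B}, and~\eqref{eq:bad}, the complement contributes $\lesssim q^4N^8N^{-10}$ to $\norm{B-\hat B}_2^2$.
Using~\eqref{eq:growth} and~\eqref{eq:linear}, we arrive at
\[
\norm{B-\hat B}_2^2\lesssim c_0^{4/5}\bigl(\norm{\hat B}_2^2+1\bigr)+q^4N^{-2}.
\]
Since $\norm{\hat B}_2\le\norm{B}_2+\norm{B-\hat B}_2$ and $\norm{B}_2\ge1$, the claim follows for small $c_0$ and large $N_0$.
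\end{proof}

Averaging $\hat B$ over the blur produces a smooth approximation of $B$.

\begin{lemma}\label{lem:smooth}
There is a smooth function $h:\R^n\to\R^{n\times n}$, bounded together with its derivatives, such that
\[
\norm{B-h(X)}_2\le\norm{B}_2/32,\qquad \sum_i\norm{X_i\,\partial_ih(X)}_2^2\lesssim(K/\eta)^2\norm{B}_2^2 .
\]
\end{lemma}
\begin{proof}
Put $s^{(j)}=\eta^24^{-j}$.
The quantities $m_i(s)$ and $A_s$ are computed from $\nu_{s,X^s}$.
So $\hat B$ is a bounded function of the array $(X_i+\beta_i(s^{(j)}))_{i\le n,\,j\le J}$, and the procedure can be run with any $x\in\R^n$ in place of $X$.
Write $\E_x$ for the resulting expectation over $\beta$, and let $h(x)=\E_x\hat B$.
Then $h(X)=\E[\hat B\mid X]$, and the first inequality follows from Lemma~\ref{lem:unblur}.
Moreover, $h$ is invariant under translations by $F$, and it is a Gaussian convolution of a bounded function.

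The density of the array depends on $x$ only through the Gaussian density of its finest level.
Therefore $\partial_ih(x)=\E_x[\hat B\,G_{iJ}]$, where $G_{ij}=\beta_i(s^{(j)})/s^{(j)}$.
By time inversion, the sequences $(G_{ij})_j$ are independent centered Gaussian walks with independent increments, and $\Var(G_{ij})=1/s^{(j)}$.
Each step of the procedure reveals one further increment of one walk, and $\hat B$ depends only on what has been revealed.
With $\hat G_i=G_{i\hat\jmath_i}$, optional stopping gives
\[
\partial_ih(x)=\E_x[\hat B\,\hat G_i],\qquad \E_x[\hat G_i\hat G_l]=\delta_{il}\,\E_x[1/\hat s_i].
\]
By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_i\frac{|\partial_ih(x)|^2}{\E_x[1/\hat s_i]}\le\E_x|\hat B|^2\le N^{10}.
\end{equation}

Let $T=\max_i\min\{X_i,K\}^2/\hat s_i$.
We always have $1/\hat s_i\le4N^{50}/\eta^2$.
Also, $T\le4(K/\eta)^2$ unless one of the events $E_{ij}\cap\{X_i>K2^{-j}\}$ occurs.
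By~\eqref{eq:Eij}, their union has probability $\lesssim N^2e^{-K/2}=N^{-98}$.
Thus~\eqref{eq:bessel} gives
\[
\E\sum_i\min\{X_i,K\}^2|\partial_ih(X)|^2\le\E\bigl[T\;\E[|\hat B|^2\mid X]\bigr]\lesssim(K/\eta)^2\bigl(\norm{\hat B}_2^2+N^{-38}\bigr).
\]
It remains to treat the coordinates with $X_i>K$.
The gradient of each entry of $h$ is orthogonal to $F$.
Hence, by~\eqref{eq:bessel},
\[
|\partial_ih|^2\le|W_1^\top e_i|^2\sum_l|\partial_lh|^2\le4N^{60}\eta^{-2}|W_1^\top e_i|^2 .
\]
Since $\sum_i|W_1^\top e_i|^2=k$ and $\E[X_i^2\ind_{\{X_i>K\}}]\lesssim K^2N^{-200}$, these coordinates contribute $\lesssim(K/\eta)^2$.
We conclude by using $\norm{\hat B}_2\le2\norm{B}_2$ and $\norm{B}_2\ge1$.
\end{proof}

\subsubsection{Sparse jumps}
Let $0<\delta\le1/2$.
Let $\xi_1,\dots,\xi_n$ be independent of each other and of $X$, where $\xi_i=0$ with probability $1-\delta$ and $\xi_i$ is otherwise exponential with rate $1-\delta$.
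Multiplying Laplace transforms shows that $X_i+\xi_i$ is exponential with rate $1-\delta$.
Hence
\[
X'=(1-\delta)(X+\xi)
\]
has the same distribution as $X$.
This is one step of the exponential autoregression of Gaver and Lewis~\cite{GL}.
Put $Y'=W_1^\top X'$ and $Pu(x)=\E[u(X')\mid X=x]$.
The operator $P$ is a contraction of $L^2(\rho_X)$.

\begin{lemma}\label{lem:stable}
If $h$ is smooth and bounded together with its derivatives, then
\[
\norm{h(X)-Ph(X)}_2^2\lesssim\delta\sum_i\norm{X_i\,\partial_ih(X)}_2^2 .
\]
\end{lemma}
\begin{proof}
First let $n=1$.
With $1-\delta=e^{-t}$, the operators $P$ form a contraction semigroup in $t$.
Its generator is $h\mapsto-xh'+\mathcal Jh-h$, where $\mathcal Jh(x)=\int_0^\infty h(x+u)e^{-u}\dd u$.
The operator $\mathcal J$ fixes constants.
It has norm at most $2$, because a shift by $u$ has norm at most $e^{u/2}$.
Further, $\Var(h(X))\lesssim\norm{Xh'(X)}_2^2$ by the Poincaré inequality for the log-concave variable $\log X$.
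As $t\le2\delta$, we get $\norm{h-Ph}_2\lesssim\delta\norm{Xh'(X)}_2$.

For general $n$, write $P=P_1\cdots P_n$, where $P_i$ acts on coordinate $i$, and put $\mathcal E=\sum_i\norm{X_i\partial_ih(X)}_2^2$.
Let $h=\sum_\alpha h_\alpha$ be the orthogonal Hoeffding (ANOVA) decomposition, indexed by the subsets $\alpha$ of $\{1,\dots,n\}$.
Each $P_i$ commutes with the integration over any coordinate, so it respects this decomposition.
The one-dimensional estimates give
\[
\sum_\alpha|\alpha|\,\norm{h_\alpha}_2^2\lesssim\mathcal E,\qquad \sum_\alpha\sum_i\norm{h_\alpha-P_ih_\alpha}_2^2\lesssim\delta^2\mathcal E .
\]
For $|\alpha|\le1/\delta$, telescoping yields $\norm{h_\alpha-Ph_\alpha}_2^2\le\delta^{-1}\sum_{i\in\alpha}\norm{h_\alpha-P_ih_\alpha}_2^2$.
For $|\alpha|>1/\delta$, we have $\norm{h_\alpha-Ph_\alpha}_2^2\le4\delta|\alpha|\,\norm{h_\alpha}_2^2$.
Now sum over $\alpha$.
\end{proof}

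\begin{lemma}\label{lem:estimate}
For every measurable $u:\R^k\to\R^n$,
\[
\E[u(Y')^\top A(Y)\,u(Y')]\le\frac2\delta\,\E\bigl[|u(Y)|^2\max_i\bar x_i(Y)\bigr].
\]
\end{lemma}
\begin{proof}
By monotone convergence, we may assume that $u$ is bounded.
Given $X_i+\xi_i=a$, the variable $X_i$ has the density $\delta e^{-\delta x}$ on $(0,a)$ and an atom of mass $e^{-\delta a}$ at $a$.
It is thus distributed as the first point of a Poisson process of rate $\delta$, truncated at $a$.
Put $R_i=X_i-\delta^{-1}\ind_{\{\xi_i>0\}}$.
Then $-\delta R_i$ is the compensated Poisson process stopped at $X_i$.
So, given $X'$, the $R_i$ are independent and centered, with variances at most $(X_i+\xi_i)/\delta\le2X_i'/\delta$.

Both $Y'$ and $X-R$ are functions of $(Y,\xi)$, and $\Cov(X\mid Y,\xi)=A(Y)$.
Therefore
\[
\E[u(Y')^\top A(Y)u(Y')]\le\E[(u(Y')\cdot R)^2]\le\frac2\delta\,\E\sum_iu_i(Y')^2X_i'=\frac2\delta\,\E\sum_iu_i(Y)^2\,\bar x_i(Y).\qedhere
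\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $\delta=c(\eta/K)^2$ with $c$ small, and regard $B$ as a function of $X$.
Lemmas~\ref{lem:smooth} and~\ref{lem:stable} give
\[
\norm{B-PB}_2\le2\norm{B-h}_2+\norm{h-Ph}_2\le\norm{B}_2/8 .
\]
The matrix $B'=\phi(A(Y'))$ has the same distribution as $B$, so
\[
\norm{B-B'}_2^2=2\,\E\tr(B(B-PB))\le\norm{B}_2^2/4 .
\]
Let $\Pi$ be the projection onto the eigenvectors of $A(Y)$ with eigenvalue above $M/2$.
Since $\Pi B=B$, we have $\norm{\Pi B'}_2\ge\norm{B}_2/2$.
Lemma~\ref{lem:estimate}, applied to each column of $B'$, yields
\[
\frac M8\norm{B}_2^2\le\frac M2\norm{\Pi B'}_2^2\le\E\tr(B'A(Y)B')\le\frac2\delta\,\E\bigl[|B|^2\max_i\bar x_i(Y)\bigr].
\]
By Lemma~\ref{lem:means}, $\E(\max_i\bar x_i(Y)-K)_+^2\lesssim N^2e^{-K/4}=N^{-48}$.
By the Cauchy--Schwarz inequality and~\eqref{eq:B}, the last expectation in the display is thus at most $(K+1)\norm{B}_2^2$ for large $N_0$.
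We conclude that
\[
M\le16(K+1)/\delta\lesssim K^3/\eta^2\lesssim\log^8N\lesssim\log^8(k+1).\qedhere
\]
\end{proof}

\subsubsection{The error bound}
Proposition~\ref{prop:key} is uniform in $n$ and $W$, so it passes to linear images.

\begin{theorem}\label{thm:main}
Let $X=x_0+G\,\Xi$, where $x_0\in\R^n$, the matrix $G\in\R^{n\times m}$ has rank $n$, and $\Xi$ has $m$ independent exponential coordinates with unit rate.
Then, for every $1\le k<n$ and every $f$ satisfying~\eqref{eq:L},
\[
\E[(f(X)-f_g(X))^2]\lesssim\op{\Sigma}\,\min\bigl\{\log^8(k+1)\,\ell^2,\ (k+\ell)^2\bigr\}\,(\lambda_{k+1}+\dots+\lambda_n).
\]
Moreover, for every orthogonal $W$ and every $p\ge1$,
\begin{equation}\label{eq:moments}
\norm{C_Y}_p\lesssim\op{\Sigma}\,p^2\log^8(k+1).
\end{equation}
\end{theorem}
\begin{proof}
Conditioning on $Y$ amounts to conditioning $\Xi$ on its projection onto the $k$-dimensional range of $G^\top W_1$.
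We have $A(Y)=G\Cov(\Xi\mid Y)G^\top$ and $\op{G}^2=\op{\Sigma}$.
Proposition~\ref{prop:key} therefore gives $\E\op{A(Y)}\lesssim\op{\Sigma}\log^8(k+1)$.
Since $X$ is log-concave, the first claim follows from Theorem~\ref{thm:general}, and the second from~\eqref{eq:kls} and Lemma~\ref{lem:rh}.
\end{proof}

The theorem covers independent exponential variables with arbitrary rates, Erlang variables, symmetric and asymmetric Laplace variables, and all invertible linear transformations of such vectors.

\begin{remark}
For unit rates and $|\nabla f|^2\le L$, inserting~\eqref{eq:moments} with $p=1+1/\varepsilon$ into the Hölder argument of~\cite{TWW} gives
\[
\E[(f(X)-f_g(X))^2]\lesssim(1+1/\varepsilon)^2\log^8(k+1)\,L^{\varepsilon/(1+\varepsilon)}\,\tau^{1/(1+\varepsilon)}.
\]
This is the main theorem of~\cite{TWW} with a constant that no longer contains $n$.
\end{remark}

\subsection{A lower bound}
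The following example combines $k$ copies of the rotation by $\pi/4$ studied in~\cite{TWW}.
Some care is needed so that the subspace in question is really the active subspace of the function.

\begin{theorem}\label{thm:lower}
Let $X$ have $n\ge2k$ independent exponential coordinates with unit rate, and let $0<\tau_0\le L$.
There is a smooth $f$ with $|\nabla f|^2\le L$, $\lambda_k>\lambda_{k+1}$, and $\lambda_{k+1}+\dots+\lambda_n\le\tau_0$ such that
\[
\E[(f(X)-f_g(X))^2]\gtrsim\min\bigl\{L,\ \tau_0\log^2(ekL/\tau_0)\bigr\}.
\]
\end{theorem}
\begin{proof}
For $j\le k$, put $U_j=X_{2j-1}+X_{2j}$, $\Delta_j=X_{2j-1}-X_{2j}$, and $\Theta_j=\Delta_j/U_j$.
The variables $U_j$ and $\Theta_j$ are all independent, $U_j$ has the density $ue^{-u}$, and $\Theta_j$ is uniform on $[-1,1]$.
Fix a smooth nonzero function $\kappa:\R\to[0,1]$ with support in $[0,1]$.
For $R\ge1$, let
\[
a_j=\kappa(U_j-R),\qquad f=\frac{\sum_ja_j^2\Theta_j}{1+|a|^2},\qquad \alpha=\alpha(R)=\Prob(R\le U_1\le R+1).
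\]
As a function of $(a,\Theta)$, the quotient satisfies $|\nabla_af|\le4|a|/(1+|a|^2)\le2$ and $|\nabla_\Theta f|\le1$.
Also, $|\nabla\Theta_j|\lesssim1/R$ where $a_j\ne0$.
Different $j$ involve different coordinates, so $|\nabla f|\lesssim1$.

Suppose that $k\alpha\le1/2$.
We express $C$ in the orthonormal coordinates $U_j/\sqrt2$, $\Delta_j/\sqrt2$, and $X_i$, $i>2k$.
The derivatives $\partial_{U_j}f$ are linear in $\Delta$, while $\partial_{\Delta_j}f$ depends only on $U$.
Hence $C$ is block diagonal, and its last block vanishes.
Since $0\le\partial_{\Delta_j}f\le R^{-1}\ind_{[R,R+1]}(U_j)$, the $\Delta$-block has trace at most $2k\alpha/R^2$ and norm at most $2(\alpha+k\alpha^2)/R^2\le3\alpha/R^2$.

Let $\Omega_j$ be the event that $U_j$, but no other $U_l$, lies in $[R,R+1]$.
These events are disjoint and have probability at least $\alpha/2$.
On $\Omega_j$, with $\tilde\kappa=\kappa^2/(1+\kappa^2)$ evaluated at $U_j-R$,
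\[
f=\tilde\kappa\,\Theta_j,\qquad \partial_{U_j}f=(\tilde\kappa'-\tilde\kappa/U_j)\,\Theta_j,\qquad \partial_{U_l}f=0\quad(l\ne j).
\]
Given $\Omega_j$, the density of $U_j-R$ on $[0,1]$ is bounded below by a universal constant.
So there is a universal $R_0\ge1$ such that, for $R\ge R_0$, the $U$-block is at least $c\alpha I$ with $c>3/R^2$.
The active variable is then $U/\sqrt2$ up to a rotation, and
\[
\lambda_k>\lambda_{k+1},\qquad f_g=0,\qquad \tau\le2k\alpha/R^2,\qquad \E[f(X)^2]\gtrsim k\alpha .
\]

Let $t=\tau_0/L$, and take the smallest $R\ge R_0$ with $k\alpha(R)\le\min\{1/2,tR^2\}$.
Either equality holds or $R=R_0$.
In both cases, $k\alpha\gtrsim\min\{1,tR^2\}$.
From $ke^{-R-1}\le k\alpha\le tR^2$ we get $R\gtrsim\log(ek/t)$.
Multiplying $f$ by a small universal multiple of $\sqrt L$ finishes the proof.
\end{proof}

\begin{remark}
If $n\ge2k$ and $\log(eL/\tau_0)\ge k$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst error among functions with $|\nabla f|^2\le L$ and $\tau\le\tau_0$ equals $\tau_0\log^2(eL/\tau_0)$ up to universal factors.
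For $\tau_0=L/\log^2(ek)$, the error can be of order $L$, although $\tau_0/L\to0$ as $k\to\infty$.
So the factor $\log^8(k+1)$ in Theorem~\ref{thm:main} cannot be replaced by $\log^a(k+1)$ with $a<2$.
\end{remark}

\section{Future work}\label{sec:future}
We conjecture that Theorem~\ref{thm:lower} gives the true order in all regimes.
This would follow from the bound $\norm{C_Y}_p\lesssim(p+\log k)^2$ for unit rates.
Our proof loses powers of $\log k$ in the choice of $\eta$, in Lemma~\ref{lem:smooth}, and through the maximum in Lemma~\ref{lem:estimate}.
We have also not tracked the universal constants, so the explicit bound of~\cite{TWW} may be preferable for small $n$.

A second question is whether Proposition~\ref{prop:key} holds for all independent log-concave inputs with unit variance.
Parts (ii) and (iii) of Lemma~\ref{lem:score} use only independence and log-concavity.
Lemma~\ref{lem:estimate}, however, relies on the self-decomposability of the exponential distribution, which the uniform distribution, for example, does not share.

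\section{Summary}\label{sec:summary}
For exponential inputs, the conditional Poincaré constants in ASM are unbounded, but their moments do not grow with the number of inputs and grow only polylogarithmically with the active dimension.
Up to this factor, the mean squared error is at most the inactive trace times a squared logarithm, and this order cannot be improved.
The same holds for linear images of exponential vectors and under a moment condition on the gradient.
For general log-concave inputs, the same order holds with a quadratic dependence on the active dimension.

\end{document}
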